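\documentclass[11pt]{llncs}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\PTIME}{\mathrm{PTIME}}
\newcommand{\Attr}{\mathrm{Attr}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Generalized reachability games in polynomial space:\\
an algorithm and matching conditional lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
In a generalized reachability game, one player must visit each of $k$ given sets of vertices.
Fijalkow and Horn gave two algorithms for these games.
One uses polynomial space; the other takes $2^k$ times linear time, but uses exponential space.
We ask whether one algorithm can have both qualities, and relate the answer to the maximum size $d$ of the sets.
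We give a polynomial-space algorithm whose running time is $\min\set{k!,(11d+6)^k}$ times a polynomial.
This is single-exponential for every fixed $d$, including the $\PSPACE$-complete case $d=3$.
We also prove two conditional lower bounds for polynomial-space algorithms.
Under a conjecture of Allender et al.\ on satisfiability and treewidth,
the base $11d+6$ cannot be lowered to $d^{o(1)}$, and in particular not to a constant.
Unless reachability in succinct graphs with $2^w$ vertices is decidable in polynomial space and time $2^{o(w^2)}$,
which would improve on Savitch's algorithm, the term $k!$ cannot be lowered to $2^{o(k \log k)}$.
The lower bounds do not restrict how the algorithm works.
They follow from an unconditional reduction that uses the visited sets as a rewritable memory.
\end{abstract}

\section{Introduction}

\medskip\noindent{\bf Generalized reachability games.}
Two players, Eve and Adam, move a pebble in a finite directed graph whose vertices may carry colors from $\set{1,\ldots,k}$.
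Eve wins if every color is seen.
Fijalkow and Horn~\cite{FH10} proved that deciding the winner is $\PSPACE$-complete,
even if each color appears on only three vertices,
and that it is fixed-parameter tractable in $k$.
Their two upper bounds come from different algorithms.
The first explores the game tree to depth $nk$, where $n$ is the number of vertices.
It needs little space, but is not a fixed-parameter algorithm.
The second builds the product of the graph with the $2^k$ sets of colors, and so needs exponential space.
Later work~\cite{BHP25,BFH26} shows that colors appearing only once need not be counted in the exponent,
and keeps the product for the other colors.
Our question is how much time must be paid to do without it.

\medskip\noindent{\bf Saving space.}
Tables indexed by subsets can often be avoided at a moderate price.
Inclusion--exclusion~\cite{Kar82} and divide and conquer~\cite{GS87}
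turn many such algorithms into polynomial-space ones that are still single-exponential.
We show that, under the assumptions described next, nothing similar exists for generalized reachability games in general.
Conditional lower bounds of the form $2^{\Omega(k \log k)}$ are known for several parameterized problems~\cite{LMS18},
but they concern time alone, so they cannot apply to a problem solvable in time $2^k$.
Closer to our objective, Adler and Immerman~\cite{AI03} proved that a CTL formula
expressing the existence of a path that sees $k$ colors has size at least $k!$.
That bound is specific to formulas:
as we recall in Section~\ref{sec:one}, the property itself is decidable in polynomial space and time $2^k$ times a polynomial.

\medskip\noindent{\bf Time against space.}
Some assumption is needed, since the lower bounds we seek imply $\PTIME \neq \PSPACE$.
We use two problems for which saving space is a long-standing difficulty.
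The first is reachability in a graph with $2^w$ vertices given by a circuit.
Graph search takes time and space $2^{O(w)}$,
while Savitch's algorithm~\cite{Sav70} takes polynomial space and time $2^{O(w^2)}$.
We know of no polynomial-space algorithm with exponent $o(w^2)$,
and for explicit graphs the corresponding speed-up is impossible for node-named jumping automata~\cite{EPA99}.
The second is satisfiability of formulas of size $N$ and treewidth $\tau$.
Up to polynomial factors, it is solvable in time and space $2^{O(\tau)}$,
or in polynomial space and time $2^{O(\tau \log N)}$.
Allender, Chen, Lou, Papakonstantinou and Tang~\cite{ACLPT14} conjecture that the factor $\log N$ is unavoidable;
see~\cite{PW18} for related results.
Recent subexponential simulations of nondeterministic time~\cite{SS26} call for caution with such assumptions.
We are not aware that they affect these two, and we state our lower bounds as explicit implications.

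\section{Definitions}

We write $[k] = \set{1,\ldots,k}$. Logarithms are in base $2$, and algorithms are deterministic.

An \emph{arena} is a finite directed graph with vertex set $V$,
in which every vertex has a successor and belongs either to Eve or to Adam.
The owner of the current vertex chooses the next one, which produces an infinite path, called a \emph{play}.
Strategies may depend on the whole history.
A \emph{sink} is a vertex whose only successor is itself,
and we call an arena \emph{acyclic} if its only cycles are the loops on sinks.
The \emph{attractor} $\Attr(X)$ is the set of vertices from which Eve can force a visit to $X$.
It is computable in linear time.

A \emph{generalized reachability game} $\G$ consists of an arena, an initial vertex $v_0$
and \emph{reachability sets} $F_1,\ldots,F_k \subseteq V$.
Eve wins a play if it visits every $F_i$.
The \emph{colors} of a vertex $v$ form the set $\col(v) = \set{i \mid v \in F_i}$.
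To \emph{solve} $\G$ is to decide whether Eve has a winning strategy from $v_0$.
We let $n = |V|$ and $d = \max_i |F_i|$, and write $|\G|$ for the length of the description of $\G$.
The exponent in $|\G|^{O(1)}$ never depends on $k$ or $d$.

\medskip\noindent{\bf Residual games.}
For $S \subseteq [k]$, let $W(S)$ be the set of vertices from which Eve can ensure that every color outside $S$ is seen.
Thus $W([k]) = V$, and Eve wins $\G$ if and only if $v_0 \in W(\emptyset)$.
Let $U(S) = \bigcup_{i \notin S} F_i$.

\begin{lemma}[Residual games]
\label{lem:basic}
For all $S \subseteq [k]$:
\begin{enumerate}
	\item if $S \subseteq S'$, then $W(S) \subseteq W(S')$;
	\item $F_i \cap W(S) = F_i \cap W(S \cup \set{i})$ for every color $i$;
	\item a vertex $v$ of Eve (respectively Adam) is in $W(S)$ if and only if
	some (respectively every) successor of $v$ is in $W(S \cup \col(v))$;
	\item if $S \neq [k]$ and $U(S) \cap W(S) \subseteq A \subseteq W(S)$, then $\Attr(A) = W(S)$.
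\end{enumerate}
\end{lemma}

\begin{proof}
The first three items follow directly from the definition.
For the last one, from $\Attr(A)$ Eve can force a visit to $A$ and then play to win, so $\Attr(A) \subseteq W(S)$.
Conversely, fix a strategy witnessing $v \in W(S)$.
Since $S \neq [k]$, every play consistent with it has a first vertex $u$ in $U(S)$.
No color outside $S$ is seen before $u$, so the rest of the strategy witnesses $u \in W(S)$.
Hence $u \in A$, and $v \in \Attr(A)$.\qed
\end{proof}

In particular, for $S \neq [k]$,
\begin{equation}
\label{eq:rec}
W(S) = \Attr\Big(\bigcup_{i \notin S} F_i \cap W(S \cup \set{i})\Big).
\end{equation}
Evaluating~(\ref{eq:rec}) with a table takes at most $2^k$ attractor computations.
Evaluating it recursively, without a table, takes polynomial space and $\sum_{\ell \leq k} k!/(k-\ell)! \leq e \cdot k!$ calls.

\medskip\noindent{\bf Contributions.}
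\begin{itemize}
	\item We show that $O(wt/\log t)$ colors, each on at most $t+4$ vertices,
	simulate a game in which the players rewrite a word of $w \geq \log t$ bits $t$ times (Theorem~\ref{thm:red}).
	The natural encoding spends two colors per bit written.
	The factor $\log t$ that we save is the source of both lower bounds.

	\item We deduce that a polynomial-space algorithm running in time $2^{o(k \log k)} \cdot |\G|^{O(1)}$
	would give a polynomial-space algorithm with exponent $o(w^2)$ for succinct reachability (Theorem~\ref{thm:savitch}).
	Unless the latter exists, the plain recursion is optimal for unrestricted sets, up to a constant factor in the exponent.

	\item We give a polynomial-space algorithm running in time $\min\set{k!,(11d+6)^k} \cdot |\G|^{O(1)}$ (Theorem~\ref{thm:algo}).
	Under the conjecture of Allender et al.,
	no polynomial-space algorithm runs in time $f(d)^k \cdot |\G|^{O(1)}$ with $f(d) = d^{o(1)}$ (Theorem~\ref{thm:tw}).
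\end{itemize}

\medskip\noindent{\bf Outline.}
Section~\ref{sec:general} presents the reduction and the factorial lower bound, and compares with one-player games.
Section~\ref{sec:size} takes the size of the reachability sets into account,
first in the algorithm and then in the lower bound.

\section{The complexity of solving games in polynomial space}
\label{sec:general}

The set of colors seen during a play is a poor kind of memory.
It can only grow, and an extra color can only help Eve.
In this section we overcome both limitations and use it to store a word that the players rewrite many times.
We then apply this to Savitch's recursion.
The last subsection shows that the resulting lower bound needs two players.

\subsection{Colors as a rewritable memory}

A \emph{$(w,t)$-message game} is given by a player $P_j$ and a Boolean circuit $\Gamma_j$ with $2w$ inputs, for each $j \in [t]$.
It starts from the message $x_0 = 0^w$.
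In round $j$, player $P_j$ chooses $x_j \in \set{0,1}^w$ such that $\Gamma_j(x_{j-1},x_j) = 1$,
and loses if there is none.
Eve wins if all $t$ rounds are completed.

Fix such a game, with $t \geq 2$ and $w \geq \log t$.
We turn it into a generalized reachability game in three steps.

\medskip\noindent{\bf Writing.}
We store messages in cells that can be marked but never erased,
using a form of the linear write-once code of Rivest and Shamir~\cite{RS82}.
Let
$$q = 2t+1, \qquad b = \lfloor \log q \rfloor, \qquad r = \lceil w/b \rceil.$$
There are two \emph{banks}, numbered $0$ and $1$.
Each bank has $r$ \emph{blocks}, and each block has $q$ \emph{cells}, one of each \emph{weight} in $\Z_q$.
Since $b \geq \log t$ and $w \geq \log t$, we have $r \leq 2w/\log t$.
Since also $q \leq 5t/2$, the number of cells is
\begin{equation}
\label{eq:cells}
K = 2rq \leq 10\,wt/\log t.
\end{equation}
We number the cells from $1$ to $K$.

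Let $S \subseteq [K]$ be a set of marked cells.
The \emph{value} of a block is the sum of the weights of its marked cells, taken in $\set{0,\ldots,q-1}$.
The \emph{content} of a bank is obtained by concatenating the $b$ least significant bits of the values of its blocks,
and keeping the first $w$ bits.
When $S = \emptyset$, both banks contain $0^w$.

The \emph{cell game} starts from $S = \emptyset$ and has $M = 2rt$ moves, grouped into $t$ rounds.
In round $j$, player $P_j$ makes $2r$ moves, two for each block of bank $j \bmod 2$, in a fixed order.
A move picks a cell of the prescribed block and marks it.
It is \emph{legal} if the following conditions hold:
\begin{itemize}
	\item the cell was not marked before;
	\item if this is the last move of round $j$, then $\Gamma_j(x,y) = 1$,
	where $y$ is the content of bank $j \bmod 2$ after the move and $x$ is the content of the other bank.
\end{itemize}
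The first player to make an illegal move loses, and Eve wins if all $M$ moves are legal.

\begin{example}
Let $t = 3$, so that $q = 7$ and $b = 2$.
In round $1$, a block receives the value $3$ if the cells of weights $1$ and $2$ are marked.
In round $3$, marking the cells of weights $0$ and $6$ changes this value to $2$.
\end{example}

\begin{lemma}[Writing]
\label{lem:write}
The cell game and the message game have the same winner.
\end{lemma}

\begin{proof}
Consider the start of round $j$, all moves so far being legal, and let $x$ be the content of bank $(j-1) \bmod 2$.
Each block of bank $j \bmod 2$ has $2\lfloor (j-1)/2 \rfloor \leq t-1$ marked cells.
Let $z \in \Z_q$.
As $q$ is odd, exactly one weight $a$ satisfies $2a = z$,
and the other $2t$ weights form $t$ disjoint pairs with sum $z$.
At least one of these pairs is unmarked.
So two unmarked cells suffice to give the block any value.
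Since $2^b \leq q$, player $P_j$ can give the bank any content.

The contents that $P_j$ can produce by completing the round legally are therefore exactly the words $y$ with $\Gamma_j(x,y) = 1$.
If there is none, $P_j$ loses in both games.
By backward induction on $j$, the winner from the current position
is the winner of the message game from round $j$ with $x_{j-1} = x$.\qed
\end{proof}

\medskip\noindent{\bf Reading.}
We now start building the arena.
It has $3K$ colors: the $K$ cells, and $2K$ auxiliary colors.
It has a sink $\top$ carrying all colors and a sink $\bot$ carrying none.
For every set of cells $S$, we thus have $\top \in W(S)$ and $\bot \notin W(S)$.

To test whether a cell $c$ has been seen, one could end the play in a sink carrying every color except $c$,
as in the memory lower bound of~\cite{FH10}.
This would put every color on about $K$ vertices.
To keep the sets small, we combine the satisfiability gadget of~\cite{FH10}
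with a sequential encoding in the style of~\cite{Sin05}.

Build a chain of $2K$ binary choices of Eve, ending in $\bot$.
For each $c \in [K]$, she passes through one of two vertices $\alpha_c$, $\overline{\alpha}_c$,
and through one of two vertices $\beta_c$, $\overline{\beta}_c$.
Add vertices $z_1,\ldots,z_K$, each with a single edge to the start of the chain.
The vertices $\alpha_c$ and $\beta_c$ carry the color $c$.
The auxiliary colors are given by the reachability sets
$$G_c = \set{\overline{\alpha}_c,\ \alpha_{c-1},\ z_{c-1},\ \top}, \qquad
H_c = \set{\overline{\beta}_c,\ \beta_{c+1},\ z_{c+1},\ \top} \qquad (c \in [K]),$$
where vertices with an index outside $[K]$ are omitted.

\begin{lemma}[Reading one cell]
\label{lem:cell}
For all $S \subseteq [K]$ and $c \in [K]$, we have $z_c \in W(S)$ if and only if $c \in S$.
\end{lemma}

\begin{proof}
Assume $c \in S$.
From $z_c$, Eve chooses $\alpha_i$ exactly for $i > c$, and $\beta_i$ exactly for $i < c$.
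She sees every cell other than $c$.
The set $G_i$ is visited at $\overline{\alpha}_i$ if $i \leq c$, at $z_c$ if $i = c+1$, and at $\alpha_{i-1}$ if $i > c+1$.
The sets $H_i$ are symmetric.

Conversely, consider a play from $z_c$ that sees all auxiliary colors.
It visits neither $\top$ nor any other $z_i$.
The sets $G_1,\ldots,G_c$ successively force the choices $\overline{\alpha}_1,\ldots,\overline{\alpha}_c$,
and the sets $H_K,\ldots,H_c$ force $\overline{\beta}_K,\ldots,\overline{\beta}_c$.
So the play does not see the color $c$, and $z_c \in W(S)$ requires $c \in S$.\qed
\end{proof}

We also need to test that a cell has \emph{not} been seen, although $W$ is monotone.
This is possible when the number of marked cells is known,
by the argument of Berkowitz~\cite{Ber82} for slice functions.
We identify a set of cells with its characteristic vector.

\begin{lemma}[Evaluating a circuit]
\label{lem:test}
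Given a circuit $\Delta$ with $K$ inputs and $0 \leq s \leq K$,
one can add to the arena, in polynomial time, an acyclic set of uncolored vertices with an entry $T(\Delta,s)$
such that for all $S \subseteq [K]$ with $|S| = s$,
$$T(\Delta,s) \in W(S) \iff \Delta(S) = 1.$$
\end{lemma}

\begin{proof}
Push the negations of $\Delta$ to its inputs, which at most doubles its size.
When $|S| = s$, the condition $c \notin S$ is equivalent to $|S \setminus \set{c}| \geq s$.
The latter has a monotone circuit with $O(K^2)$ gates.
Indeed, if $\theta_{i,j}$ says that at least $j$ of the bits $y_1,\ldots,y_i$ are set, then
$\theta_{i,j} = \theta_{i-1,j} \vee (\theta_{i-1,j-1} \wedge y_i)$,
with $\theta_{i,0} = 1$ and $\theta_{0,j} = 0$ for $j > 0$.
Substituting these circuits for the negated inputs gives a monotone circuit that agrees with $\Delta$ on sets of size $s$.

Make each disjunction a vertex of Eve and each conjunction a vertex of Adam, with edges to its arguments.
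Identify the input $c$ with $z_c$, and the constants $1$ and $0$ with $\top$ and $\bot$.
By Lemma~\ref{lem:cell}, Lemma~\ref{lem:basic}(3) and induction on the circuit,
a gate is in $W(S)$ if and only if it evaluates to $1$ on $S$.
The entry is the output gate.\qed
\end{proof}

\medskip\noindent{\bf Playing.}
It remains to add the moves of the cell game.
For each move $\mu \in [M]$, and each cell $c$ of the block prescribed for it:
\begin{itemize}
	\item an uncolored vertex $p_\mu$, owned by the player who makes the move, has an edge to $h_{\mu,c}$;
	\item the vertex $h_{\mu,c}$ is uncolored and owned by the other player,
	who either accepts by going to $u_{\mu,c}$, or objects by going to $T(\Delta_{\mu,c},\mu-1)$;
	\item the vertex $u_{\mu,c}$ carries the single color $c$, and its only successor is $p_{\mu+1}$.
\end{itemize}
If Eve makes move $\mu$, the circuit $\Delta_{\mu,c}(S)$ says that picking $c$ is legal when $S$ is the set of marked cells.
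If Adam makes it, the circuit says that picking $c$ is illegal.
We set $p_{M+1} = \top$, and the initial vertex is $p_1$.

\begin{theorem}[Simulation of message games]
\label{thm:red}
Given a $(w,t)$-message game with $t \geq 2$ and $w \geq \log t$,
one can construct in polynomial time a generalized reachability game on an acyclic arena, with the same winner, such that
$$k \leq 30\,\frac{wt}{\log t} \qquad \textrm{and} \qquad d \leq t+4.$$
\end{theorem}

\begin{proof}
We prove the following by backward induction on $\mu$:
for every $S \subseteq [K]$ with $|S| = \mu-1$,
we have $p_\mu \in W(S)$ if and only if Eve wins the cell game from move $\mu$ with $S$ marked.
Both sides hold for $\mu = M+1$.

Let $\mu \leq M$.
By Lemma~\ref{lem:basic}(3), $u_{\mu,c} \in W(S)$ if and only if $p_{\mu+1} \in W(S \cup \set{c})$.
If picking $c$ is legal, then $|S \cup \set{c}| = \mu$, so the induction hypothesis applies to this last condition.
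Now use Lemma~\ref{lem:test}.
\begin{itemize}
	\item If Eve makes the move, then $p_\mu \in W(S)$ if and only if
	some $c$ is legal and satisfies $p_{\mu+1} \in W(S \cup \set{c})$.
	\item If Adam makes the move, then $p_\mu \in W(S)$ if and only if
	every $c$ is illegal or satisfies $p_{\mu+1} \in W(S \cup \set{c})$.
\end{itemize}
In both cases this is the condition for Eve to win the cell game.
The case $\mu = 1$ and Lemma~\ref{lem:write} show that the winner is preserved.

There are $3K$ colors, so the bound on $k$ follows from~(\ref{eq:cells}).
A block is prescribed for at most $2\lceil t/2 \rceil \leq t+1$ moves.
Hence a cell $c$ appears on at most $t+1$ vertices $u_{\mu,c}$, and otherwise only on $\alpha_c$, $\beta_c$ and $\top$.
An auxiliary color appears on at most four vertices.
Finally, there are $Mq$ circuits $\Delta_{\mu,c}$.
Each consists of additions modulo $q$, at most one $\Gamma_j$ and a constant number of further gates,
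so the construction takes polynomial time.\qed
\end{proof}

\subsection{A factorial lower bound}

An instance of \emph{succinct reachability} is a circuit $E$ with $2w$ inputs,
read as the edge relation of a directed graph on $\set{0,1}^w$, together with two vertices $a$ and $a'$.
The question is whether there is a path from $a$ to $a'$.

\begin{theorem}[Lower bound for unrestricted sets]
\label{thm:savitch}
Suppose that generalized reachability games on acyclic arenas can be solved
in polynomial space and time $2^{o(k \log k)} \cdot |\G|^{O(1)}$.
Then succinct reachability can be decided in polynomial space and time $2^{o(w^2)} \cdot |E|^{O(1)}$.
Consequently, every language in nondeterministic linear space can be decided
in polynomial space and time $2^{o(N^2)}$ on inputs of length $N$.
\end{theorem}

\begin{proof}
We use the usual alternating form of Savitch's recursion~\cite{Sav70,CKS81}.
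Messages are triples of vertices.
In the first round Eve must write $(a,a,a')$.
The next two rounds are repeated $w$ times:
\begin{itemize}
	\item Eve replaces the middle entry by a vertex of her choice, producing a triple $(u,v,u')$;
	\item Adam replaces this triple by $(u,u,v)$ or by $(v,v,u')$.
\end{itemize}
In the last round, Eve has a move if and only if the outer entries $u,u'$ satisfy $u = u'$ or $E(u,u') = 1$.
By induction on $i$, when $i$ repetitions remain,
Eve wins if and only if there is a path of length at most $2^i$ from the first entry to the last.
So she wins the message game if and only if $a'$ is reachable from $a$.

This is a $(3w,2w+2)$-message game.
Theorem~\ref{thm:red} turns it into a game of size $|E|^{O(1)}$ with $k = O(w^2/\log w)$ colors.
Then $k \log k = O(w^2)$, and the supposed algorithm runs within the stated bounds.
For the last claim, take the configuration graph of the machine, normalized to have one accepting configuration.
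Its vertices have $O(N)$ bits, and its edge circuit is computable in polynomial time.\qed
\end{proof}

By the same proof, a running time of $2^{O(k)} \cdot |\G|^{O(1)}$ would bring the exponent of Savitch's algorithm down to $O(w^2/\log w)$.

\subsection{Comparison with one-player games}
\label{sec:one}

Without Adam, the classical inclusion--exclusion method~\cite{Kar82} removes the table at polynomial cost.

\begin{proposition}[One-player games]
If Eve owns all vertices, the game can be solved in polynomial space and time $2^k \cdot |\G|^{O(1)}$.
\end{proposition}

\begin{proof}
Eve wins if and only if some walk with $nk$ edges from $v_0$ sees every color,
since cycles between consecutive new colors can be removed and short walks can be extended.
The number of such walks is $\sum_{X \subseteq [k]} (-1)^{|X|} a_X$,
where $a_X$ counts the walks with $nk$ edges from $v_0$ that avoid $\bigcup_{i \in X} F_i$.
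Each $a_X$ is computable in polynomial time, and the terms can be added one by one.\qed
\end{proof}

\section{The role of the size of reachability sets}
\label{sec:size}

Sets of size three already make the games $\PSPACE$-complete.
The games in Theorem~\ref{thm:savitch} use much larger sets, because each cell is offered in many rounds.
In this section we show that large sets are necessary for that lower bound:
for small sets, most of the $k!$ branches of the recursion can be skipped.
We then show that, under the conjecture of Allender et al.,
the dependence on $d$ that we obtain is optimal up to a constant factor in the exponent.

\subsection{An algorithm for small reachability sets}

The algorithm uses the monotonicity of $W$ in both directions.
A vertex known to be in $W(S)$ is winning for every larger set, so it need not be examined again deeper in the recursion.
Reusing information in this way is familiar from fixpoint evaluation~\cite{EL86}.
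In the other direction, each set $W(S \cup \set{i})$ contains $W(S)$,
so one recursive call may discard vertices of many different colors.

Let $C = \bigcup_i F_i$.
The procedure $\Solve(S,A)$ expects a set $A \subseteq C \cap W(S)$ and returns $W(S)$.
Arguments are passed by value. The set $B$ holds the vertices that are still undecided.

\begin{enumerate}
	\item If $S = [k]$, return $V$.
	\item Let $B := U(S) \setminus A$.
	\item While $B \neq \emptyset$:
	\begin{enumerate}
		\item let $i$ be the least color outside $S$ with $F_i \cap B \neq \emptyset$;
		\item $X := \Solve(S \cup \set{i},A)$;
		\item $A := A \cup (B \cap F_i \cap X)$;
		\item $B := (B \cap X) \setminus F_i$.
	\end{enumerate}
	\item Return $\Attr(A)$.
\end{enumerate}

\begin{lemma}[Correctness]
\label{lem:correct}
If $A \subseteq C \cap W(S)$, then $\Solve(S,A)$ returns $W(S)$, and its loop has at most $k - |S|$ iterations.
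\end{lemma}

\begin{proof}
We use induction on $k - |S|$, the case $S = [k]$ being clear.
The loop maintains
$$A \subseteq C \cap W(S), \qquad B \subseteq U(S) \setminus A, \qquad U(S) \cap W(S) \subseteq A \cup B.$$
These inclusions hold initially.
In an iteration, $A \subseteq W(S) \subseteq W(S \cup \set{i})$,
so the recursive call is valid and $X = W(S \cup \set{i})$.
The vertices added to $A$ lie in $F_i \cap X$.
They belong to $W(S)$ by Lemma~\ref{lem:basic}(2), and they leave $B$.
Any other vertex that leaves $B$ is outside $X$, hence outside $W(S)$.
So the inclusions are preserved.

After the iteration $B$ is disjoint from $F_i$, so no color is chosen twice.
When $B$ is empty, Lemma~\ref{lem:basic}(4) gives $\Attr(A) = W(S)$.\qed
\end{proof}

A single call may still have $k - |S|$ children.
However, most of these children then either receive a much larger set $A$ or return a much larger winning set,
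and neither can happen often along one branch.

\begin{lemma}[Number of calls]
\label{lem:count}
The execution of $\Solve(\emptyset,\emptyset)$ makes at most $2^{k+1} \binom{2|C|+k}{k}$ calls.
\end{lemma}

\begin{proof}
Define the \emph{potential} of a call with arguments $(S,A)$ as
$$|A| + |C \cap W(S)|.$$
It lies between $0$ and $2|C|$, and neither of its terms decreases from a call to a child.

Fix a call, with first argument $S$.
We label each iteration of its loop, and the corresponding child, by a sign and a natural number.
\begin{itemize}
	\item If the iteration enlarges $A$, its label is $(+,a)$,
	where $a$ is the number of vertices added to $A$ in the earlier iterations of this loop.
	Two such iterations have different labels.
	The first term of the potential of the child exceeds that of the parent by $a$.

	\item Otherwise its label is $(-,a)$, where $a$ is the size of $B \setminus W(S)$ at the end of the iteration.
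	At the start of such an iteration, $B \cap F_i$ is nonempty and disjoint from $X$, hence from $W(S)$.
	These vertices leave $B$, so $|B \setminus W(S)|$ strictly decreases.
	As $B$ never grows, two such iterations have different labels.
	At the end of the iteration we have $B \subseteq C \cap W(S \cup \set{i})$.
	So the second term of the potential of the child exceeds that of the parent by at least $a$.
\end{itemize}

Siblings have different labels, so a call at depth $\ell$ is determined by the $\ell$ labels on its branch.
The numbers in these labels add up to at most the total increase of the potential, which is at most $2|C|$.
There are thus at most $2^\ell \binom{2|C|+\ell}{\ell}$ calls at depth $\ell$.
The depth is at most $k$, and summing over $\ell$ gives the bound.\qed
\end{proof}

\begin{theorem}[Upper bound for sets of size at most $d$]
\label{thm:algo}
Generalized reachability games can be solved in polynomial space and time
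$$\min\set{k!,\ (11d+6)^k} \cdot |\G|^{O(1)}.$$
\end{theorem}

\begin{proof}
Test whether $v_0 \in \Solve(\emptyset,\emptyset)$.
The recursion has depth at most $k$.
Each call stores a constant number of sets and does polynomial work outside its recursive calls.
By Lemma~\ref{lem:correct} there are at most $e \cdot k!$ calls.
By Lemma~\ref{lem:count} and $|C| \leq dk$, their number is also at most
$$2^{k+1} \binom{(2d+1)k}{k} \leq 2\,\big(2e(2d+1)\big)^k \leq 2\,(11d+6)^k,$$
which proves the theorem.\qed
\end{proof}

The proof only uses $|C| \leq dk$, so $d$ may be replaced by the average size of the reachability sets.

\subsection{A matching lower bound}

The \emph{incidence graph} of a formula in conjunctive normal form has the variables and the clauses as vertices,
and joins each clause to the variables occurring in it.
Let $N$ be its number of vertices.
As in~\cite{ACLPT14}, the formula is given together with a tree decomposition of this graph,
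of width $\tau$ and of size polynomial in $N$.
Allender et al.\ conjecture that deciding satisfiability in time $2^{\tau \cdot o(\log N)} \cdot N^{O(1)}$
requires space exponential in $\tau$, for widths up to $N^{1-\varepsilon}$.
We only need the following weaker statement.

\begin{conjecture}[Polynomial-space case of the conjecture of~\cite{ACLPT14}]
\label{conj}
No algorithm decides satisfiability of such instances in polynomial space and time $2^{\tau \cdot o(\log N)} \cdot N^{O(1)}$.
\end{conjecture}

We use two known facts.
First, satisfiability of these instances is decidable in time $2^{O(\tau)} \cdot N^{O(1)}$ (see~\cite{ACLPT14}).
Second, a tree decomposition of width $\tau$ of an $N$-vertex graph can be transformed in polynomial time
into a rooted binary one of width at most $3\tau+2$ and depth $O(\log N)$~\cite{Bod88}.

\begin{theorem}[Lower bound in terms of $d$]
\label{thm:tw}
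Suppose that some algorithm solves generalized reachability games on acyclic arenas
in polynomial space and time $f(d)^k \cdot |\G|^{O(1)}$, where $f(d) = d^{o(1)}$.
Then Conjecture~\ref{conj} is false.
In particular, the conjecture rules out polynomial space together with time $c^k \cdot |\G|^{O(1)}$, for every constant $c$.
\end{theorem}

\begin{proof}
Replacing $f$ by its running maximum, we may assume that it is non-decreasing and at least $1$.
Consider a formula with its decomposition. We may assume that $N$ is large.
If $\tau \leq \log N$, the first fact above decides satisfiability in polynomial time.
So assume $\tau > \log N$, and apply the second fact to obtain a decomposition of depth $D = O(\log N)$.

A \emph{label} of a node $\nu$ gives one bit to each element of its bag.
For a variable this is a truth value.
For a clause, the bit $1$ is a promise that the clause is satisfied in the subtree of $\nu$.
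Labels for $\nu$ and its children are \emph{consistent at $\nu$} if:
\begin{enumerate}
	\item a variable shared by $\nu$ and a child has the same value in both labels;
	\item every clause whose highest bag is that of $\nu$ has bit $1$ at $\nu$;
	\item every clause with bit $1$ at $\nu$ is satisfied by the value of a variable in the bag of $\nu$,
	or belongs to the bag of a child and has bit $1$ there.
\end{enumerate}

We claim that the formula is satisfiable if and only if some labelling of the tree is consistent at every node.
Given such a labelling, the first condition defines an assignment, since the bags containing a variable form a subtree.
Each clause is promised at its highest bag,
and following the promise downwards leads to a variable that satisfies it.
Conversely, take a satisfying assignment and label the variables accordingly.
Give a clause the bit $1$ at $\nu$ exactly when some bag in the subtree of $\nu$ contains it together with a variable that satisfies it.
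The second condition holds because every edge of the incidence graph lies in a bag.
The third holds because the bags containing a clause form a subtree.

We now define a message game, in which Eve plays the odd rounds and Adam the even ones.
A \emph{short} message is a node with a label.
A \emph{long} message is a node with labels for itself and its children that are consistent at this node.
Eve starts with a long message for the root.
Adam answers a long message by choosing a child and writing it, with its label, as a short message.
At a leaf he has no move and loses.
Eve answers a short message by extending it to a long one.
By induction from the leaves, Eve wins from a short message if and only if
its label extends to a labelling of the subtree that is consistent at every node.
So she wins the game if and only if the formula is satisfiable.

Every play ends by round $2D+2$.
We may therefore take $t = \lceil \gamma \log N \rceil$ rounds, for an absolute constant $\gamma$.
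Messages can be encoded on $w = \Theta(\tau + \log N) = \Theta(\tau)$ bits, so $w \geq \log t$,
and circuits for the rules are computable in polynomial time.
Theorem~\ref{thm:red} gives a game of size $N^{O(1)}$ with $d \leq t+4$ and $k \leq 30\,wt/\log t$. For this game,
$$\log\big(f(d)^k\big) \;\leq\; 30\,wt \cdot \frac{\log f(t+4)}{\log t} \;=\; \tau \cdot o(\log N).$$
The supposed algorithm thus decides satisfiability in polynomial space and time $2^{\tau \cdot o(\log N)} \cdot N^{O(1)}$.\qed
\end{proof}

\medskip\noindent{\bf Open problems.}
Our upper bounds and conditional lower bounds agree only up to a constant factor in the exponent.
For instance, we do not exclude a polynomial-space algorithm with running time $\sqrt{k!} \cdot |\G|^{O(1)}$.
For sets of size three, Theorem~\ref{thm:algo} gives the base $39$, which we have not optimized,
and we do not know whether the base $2$ can be reached in polynomial space.

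\begin{thebibliography}{99}

\bibitem{AI03}
M.~Adler and N.~Immerman.
An $n!$ lower bound on formula size.
\emph{ACM Transactions on Computational Logic}, 4(3), 2003.

\bibitem{ACLPT14}
E.~Allender, S.~Chen, T.~Lou, P.~A. Papakonstantinou, and B.~Tang.
Width-parametrized SAT: time--space tradeoffs.
\emph{Theory of Computing}, 10(12):297--339, 2014.
The conjecture already appears in the preliminary version by the last four authors, arXiv:1108.2385.

\bibitem{Ber82}
S.~J. Berkowitz.
On some relationships between monotone and non-monotone circuit complexity.
Technical report, University of Toronto, 1982.

\bibitem{Bod88}
H.~L. Bodlaender.
NC-algorithms for graphs with small treewidth.
In \emph{WG 1988}, LNCS 344.

\bibitem{BFH26}
S.~Bose, N.~Fijalkow, D.~Hausmann, F.~Horn, S.~Paul, S.~Schewe, and T.~Zhanabekova.
Generalised reachability games.
arXiv:2607.14199, 2026.

\bibitem{BHP25}
S.~Bose, D.~Hausmann, S.~Paul, S.~Schewe, and T.~Zhanabekova.
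Generalised reachability games revisited.
arXiv:2509.14091, 2025.

\bibitem{CKS81}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
Alternation.
\emph{Journal of the ACM}, 28(1), 1981.

\bibitem{EPA99}
J.~Edmonds, C.~K. Poon, and D.~Achlioptas.
Tight lower bounds for $st$-connectivity on the NNJAG model.
\emph{SIAM Journal on Computing}, 28(6), 1999.

\bibitem{EL86}
E.~A. Emerson and C.-L. Lei.
Efficient model checking in fragments of the propositional mu-calculus.
In \emph{LICS}, 1986.

\bibitem{FH10}
N.~Fijalkow and F.~Horn.
The surprising complexity of generalized reachability games.
arXiv:1010.2420, 2010.

\bibitem{GS87}
Y.~Gurevich and S.~Shelah.
Expected computation time for Hamiltonian path problem.
\emph{SIAM Journal on Computing}, 16(3), 1987.

\bibitem{Kar82}
R.~M. Karp.
Dynamic programming meets the principle of inclusion and exclusion.
\emph{Operations Research Letters}, 1(2), 1982.

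\bibitem{LMS18}
D.~Lokshtanov, D.~Marx, and S.~Saurabh.
Slightly superexponential parameterized problems.
\emph{SIAM Journal on Computing}, 47(3), 2018.

\bibitem{PW18}
M.~Pilipczuk and M.~Wrochna.
On space efficiency of algorithms working on structural decompositions of graphs.
\emph{ACM Transactions on Computation Theory}, 9(4), 2018.

\bibitem{RS82}
R.~L. Rivest and A.~Shamir.
How to reuse a ``write-once'' memory.
\emph{Information and Control}, 55, 1982.

\bibitem{Sav70}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences}, 4(2), 1970.

\bibitem{Sin05}
C.~Sinz.
Towards an optimal CNF encoding of Boolean cardinality constraints.
In \emph{CP}, 2005.

\bibitem{SS26}
C.~Strassle and B.~Subercaseaux.
Simulating nondeterministic Turing machines in subexponential deterministic time.
arXiv:2611.11832, 2026.

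\end{thebibliography}

\end{document}
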